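\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}
\def\cK{\mathcal{K}}
\def\eps{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{\bf Proximal majorization-minimization for square-root-loss regression: vanishing proximal terms and linear convergence for all but finitely many regularization parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

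\begin{abstract}
We study the proximal majorization-minimization (PMM) algorithm of Tang, Wang, Sun and Toh for square-root-loss regression with a piecewise linear-quadratic regularizer, such as SCAD or MCP. We prove that the iterates have finite length and converge to a d-stationary point for all data and all starting points, even if the proximal parameters tend to zero arbitrarily fast. No boundedness, non-overfitting or Kurdyka-{\L}ojasiewicz assumption is made. For every design matrix and response vector, the convergence is R-linear except for finitely many values of the regularization parameter. At the exceptional values the objective converges at the rate $O(k^{-2})$, and at the rate $O(k^{-3})$ if the limit is a local minimizer. Examples show that these rates, and the corresponding rates for the iterates, are sharp.
\end{abstract}

\section{Introduction}

Consider the recovery of a sparse coefficient vector in a linear model with design matrix $X\in\R^{m\times n}$ and response $b\in\R^m$. The square-root Lasso \cite{BCW} measures the fit by $\norm{X\beta-b}$, so that the regularization parameter can be chosen without knowing the noise level. The nonconvex regularizers SCAD \cite{FanLi} and MCP \cite{Zhang} reduce the bias of the $\ell_1$ norm. Combining the two ideas leads to the problem
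\begin{equation}\label{eq:prob}
\min_{\beta\in\R^n}\Big\{g(\beta):=\norm{X\beta-b}+\lambda p(\beta)-q(\beta)\Big\},
\end{equation}
where $\lambda>0$, $p$ is a norm and $q$ is a smooth convex function.

Tang, Wang, Sun and Toh \cite{TWST} solve \eqref{eq:prob} by a proximal majorization-minimization (PMM) algorithm, which linearizes $q$ and adds two proximal terms with weights $\sigma_k$ and $\tau_k$. Their convergence theorem (Theorem 4.4 of the arXiv version) assumes a non-overfitting condition, and also that the iterates either have an isolated cluster point, or are bounded with $g$ having the Kurdyka-{\L}ojasiewicz (KL) property. It concludes that the iterates converge, at a rate governed by a KL exponent which is not determined. Three questions remain. First, $g$ is not coercive for SCAD or MCP when $n>m$, so the boundedness is not evident. Second, without the exponent there is no explicit rate. Third, the proof uses
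\begin{equation}\label{eq:old}
g(\beta^k)-g(\beta^{k+1})\ge\frac{\sigma_k}{4}\norm{\beta^{k+1}-\beta^k}^2
\end{equation}
as a uniform sufficient decrease condition. This requires $\inf_k\sigma_k>0$, whereas the algorithm sets $\sigma_{k+1}=\rho_k\sigma_k$ with $\rho_k\in(0,1)$, and any constant $\rho_k$ sends $\sigma_k$ to zero.

Uniform sufficient decrease is the basis of the general KL framework \cite{AB,ABS}, and later work on related methods retains it. Yang, Hu and Toh \cite{YHT} keep the proximal parameters of their inexact d.c.\ algorithm away from zero. Zhang, Pan and Bi \cite{ZPB} prove the linear convergence of a variant of the PMM algorithm for piecewise linear-quadratic (PLQ) losses, after adding a ridge term for coercivity and imposing positive lower bounds on both proximal parameters. Without strong convexity, the steps of a d.c.\ algorithm need not even tend to zero \cite{Niu}.

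As for the exponent, Li and Pong \cite{LiPong} showed that it is $1/2$ for PLQ objectives, including least squares with SCAD or MCP. The square-root loss is not PLQ, and we shall see that it is closer to quadratic optimization on a sphere. There the worst exponent is $3/4$ \cite{GLCY}, and it occurs even at global minimizers \cite{JiangLi,WuXia}. Recently Chen, Pan and Qi \cite{CPQ} extended the exponent $3/4$ to PLQ functions on the sphere by a cell decomposition, and classified the exponents of the quadratic pieces.

In this paper we answer the three questions when $p$ is polyhedral and $q$ is PLQ. This class contains every regularizer tested in \cite{TWST}, but not the nonpolyhedral norms that are also allowed there. Our main result, Theorem \ref{thm:main}, shows that the unmodified inexact PMM algorithm always converges. For every fixed $(X,b)$, it converges R-linearly for all but finitely many $\lambda$. Neither statement depends on how fast the proximal parameters vanish.

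The proof has two new ingredients. The first is a replacement for \eqref{eq:old}: for large $k$,
\[
\norm{\beta^{k+1}-\beta^k}\le\kappa_1\sqrt{g(\beta^k)-g(\beta^{k+1})}+\kappa_2\big(\norm{X\beta^{k+1}-b}-\norm{X\beta^k-b}\big).
\]
No factor $1/\sigma_k$ appears, and the last term telescopes. The second is that $g$ has the KL exponent $1/2$ for all but finitely many $\lambda$, and that at a local minimizer the exponent is never worse than $2/3$. We also obtain the general exponent $3/4$. This part reduces to the sphere problem and follows the ideas of \cite{GLCY,CPQ}.

\section{Preliminary}

We write $\norm{\cdot}$ for the Euclidean norm, $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $A^+$ for the pseudoinverse of $A$. For sequences, $a_k=O(b_k)$ means that $\norm{a_k}\le\kappa|b_k|$ for some $\kappa$ and all large $k$; the constant may depend on the sequence. We write $a_k\asymp b_k$ if the sequences are positive and each is $O$ of the other. A function on $\R^n$ is PLQ if $\R^n$ is a finite union of closed polyhedra, called pieces, on each of which it is a polynomial of degree at most two.

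The following assumption is in force throughout.

\begin{assumption}\label{as}
The norm $p$ is polyhedral, and $q(\beta)=\lambda^2q_1(\beta/\lambda)$, where $q_1$ is a convex, continuously differentiable PLQ function such that $p-q_1$ is bounded below.
\end{assumption}

The scaling only specifies how $q$ varies with $\lambda$, and is no restriction for a single $\lambda$. In the notation of \cite{TWST}, SCAD has $p=\norm{\cdot}_1$ and MCP has $p=2\norm{\cdot}_1$. Their functions $q_1$ are the sums over the coordinates of
\[
q^{\rm scad}(t)=\begin{cases}0,&|t|\le1,\\ \frac{(|t|-1)^2}{2(a_s-1)},&1\le|t|\le a_s,\\ |t|-\frac{a_s+1}{2},&|t|\ge a_s,\end{cases}
\qquad
q^{\rm mcp}(t)=\begin{cases}t^2/a_m,&|t|\le a_m,\\ 2|t|-a_m,&|t|\ge a_m,\end{cases}
\]
respectively, where $a_s,a_m>2$. Both satisfy Assumption \ref{as}, as does $q=0$ with any polyhedral norm.

Put $P:=\lambda p-q$. We discard the pieces of $q_1$ with empty interior, since the others still cover $\R^n$. Then $\nabla q$ is affine on $\lambda C$ for each piece $C$, and it is globally Lipschitz with some constant $L>0$. By \cite[Theorem 2.1.5]{Nesterov},
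\begin{equation}\label{eq:coco}
q(\beta')\ge q(\beta)+\ip{\nabla q(\beta)}{\beta'-\beta}+\frac1{2L}\norm{\nabla q(\beta')-\nabla q(\beta)}^2,\quad\forall\,\beta,\beta'.
\end{equation}
The function $t\mapsto P(t\beta)$ is concave and bounded below on $[0,\infty)$, hence nondecreasing. Its derivative at $t=1$ gives
\begin{equation}\label{eq:radial}
\lambda p(\beta)-\ip{\nabla q(\beta)}{\beta}\ge0,\quad\forall\,\beta.
\end{equation}

Since $g$ is a finite convex function minus a smooth one, its regular and limiting subdifferentials coincide. With $s=\norm{X\beta-b}$, the set $\partial g(\beta)$ consists of the vectors
\begin{equation}\label{eq:subg}
\xi=X^Tu+w-\nabla q(\beta),\qquad \norm{u}\le1,\quad X\beta-b=su,\quad w\in\lambda\partial p(\beta).
\end{equation}
A point $\beta$ is d-stationary, that is, all directional derivatives of $g$ at $\beta$ are nonnegative, if and only if $0\in\partial g(\beta)$.

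\begin{definition}
The function $g$ has the KL exponent $\alpha\in[0,1)$ at $\bar\beta$ if there is $\kappa>0$ such that $(g(\beta)-g(\bar\beta))^\alpha\le\kappa\dist(0,\partial g(\beta))$ for all $\beta$ near $\bar\beta$ with $g(\beta)>g(\bar\beta)$.
\end{definition}

We use Hoffman's error bound \cite{Hoffman} in the following form. The nonemptiness holds because affine images of polyhedra are closed.

\begin{lemma}\label{lem:hoff}
Let $D$ be a nonempty closed polyhedron and $\mathcal A$ an affine map with $\inf_{x\in D}\norm{\mathcal A(x)}=0$. Then $Z:=\{x\in D\mid\mathcal A(x)=0\}$ is nonempty, and there is $\kappa$ such that $\dist(x,Z)\le\kappa\norm{\mathcal A(x)}$ for all $x\in D$.
\end{lemma}

\section{The KL exponents of the square-root regression problem}\label{sec:KL}

This section gives gradient inequalities for $g$ that hold along unbounded sequences and at points with zero residual. The proofs are in the appendix.

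A \emph{cell} is a pair $(W,C)$, where $C$ is a piece of $q_1$ and $W=\partial p(x)$ for some $x\in C$. The number $M$ of cells is finite; it is $7^n$ for SCAD and $5^n$ for MCP. We say that $\beta$ has \emph{type} $(W,C)$ if $\partial p(\beta)=W$ and $\beta\in\lambda C$. Every point has at least one type.

Fix a cell. Let $\cE$ be the span of the polyhedral cone $\{\beta\mid W\subseteq\partial p(\beta)\}$, and let $D$ be the intersection of this cone with $C$. All elements of $W$ have the same projection onto $\cE$. Hence there are $c_0\in\R$, $c\in\cE$ and a symmetric positive semidefinite operator $H$ on $\cE$, all independent of $\lambda$, such that for $\beta\in\lambda D$ and $w\in\lambda W$,
\[
P(\beta)=Q(\beta):=\lambda^2c_0+\lambda\ip{c}{\beta}-\tfrac12\ip{\beta}{H\beta},\qquad
\Pi_\cE(w-\nabla q(\beta))=\lambda c-H\beta .
\]
Let $Y$ be the restriction of $X$ to $\cE$, so that $Y^T=\Pi_\cE X^T$. If $\beta$ has type $(W,C)$, then $\beta\in\lambda D$, and the subgradient \eqref{eq:subg} satisfies
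\begin{equation}\label{eq:proj}
\Pi_\cE\,\xi=Y^Tu+\lambda c-H\beta .
\end{equation}

Put $\cN:=\{y\in\R^m\mid Y^Ty\in\ran H\}$, so that $\cN^\perp=Y(\ker H)$. We call the cell \emph{active} if $Y^Tu+c\in\ran H$ for some $u\in\R^m$. In this case exactly one such $u$ lies in $\cN^\perp$. We denote it by $\hat u$ and define
\begin{gather*}
\hat c:=c+Y^T\hat u,\qquad K:=\Pi_\cN YH^+Y^T|_\cN\succeq0,\qquad h_0:=-\Pi_\cN b,\qquad h_1:=\Pi_\cN YH^+\hat c,\\
\Phi(y,s):=\ip{h_0+\lambda h_1}{y}+\tfrac12\ip{y}{Ky}+\tfrac s2\big(1-\lambda^2\norm{\hat u}^2-\norm{y}^2\big),\quad (y,s)\in\cN\times\R .
\end{gather*}
Thus $\Phi$ is the Lagrangian of a quadratic function on a sphere, and $\hat u,K,h_0,h_1$ do not depend on $\lambda$. An active cell is \emph{flat} if $\hat u=0$ and $h_1=0$. With $B:=\bar sI-K$, a point $(\bar y,\bar s)$ is critical for $\Phi$ if and only if
\begin{equation}\label{eq:crit}
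B\bar y=h_0+\lambda h_1,\qquad\lambda^2\norm{\hat u}^2+\norm{\bar y}^2=1 .
\end{equation}
A critical point is \emph{regular} if either $\bar y\notin\ran B$, or $B$ is invertible and $\ip{\bar y}{B^{-1}\bar y}\ne0$.

\begin{definition}\label{def:Lambda}
Let $\Lambda_0$ be the set of the numbers $1/\norm{\hat u}$ over the active cells with $\hat u\neq0$. Let $\Lambda$ consist of $\Lambda_0$ and all $\lambda>0$ for which the function $\Phi$ of some active, nonflat cell has a critical point that is not regular.
\end{definition}

For a given regularizer, $\Lambda_0$ depends only on $X$, and $\Lambda$ only on $(X,b)$. For MCP, $\ker H$ is spanned by the coordinates in which the penalty is constant, and $c$ vanishes in these coordinates. Hence $\hat u=0$ for every cell, and $\Lambda_0=\emptyset$ for MCP.

The first lemma reduces $g$ to $\Phi$. The norm of the residual becomes the multiplier.

\begin{lemma}\label{lem:red}
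Let the points $\beta^k$ have a common type, and let $s_k=\norm{X\beta^k-b}$ be positive and bounded. Let $\xi^k\in\partial g(\beta^k)$ and $u^k$ be as in \eqref{eq:subg}, with $\eps_k:=\norm{\xi^k}\to0$. Then the cell is active, and for $y^k:=\Pi_\cN u^k$ and some constant $g_0$,
\[
u^k=\lambda\hat u+y^k+O(\eps_k),\quad\nabla\Phi(y^k,s_k)=O(\eps_k),\quad g(\beta^k)=g_0+\Phi(y^k,s_k)+O(\eps_k^2).
\]
\end{lemma}

The second lemma is a Lagrangian version of the case analysis for the sphere in \cite{GLCY,CPQ}. We include its proof because we need the estimates for the multiplier.

\begin{lemma}\label{lem:cubic}
Let $(\bar y,\bar s)$ be a critical point of $\Phi$. Suppose that $\eta,t,\eps$ are sequences tending to zero (the index is omitted), with $\eps\ge0$ and $\nabla\Phi(\bar y+\eta,\bar s+t)=O(\eps)$. Put $F:=\Phi(\bar y,\bar s)-\Phi(\bar y+\eta,\bar s+t)$, $\eta_0:=\Pi_{\ker B}\,\eta$ and $\chi:=\ip{\bar y}{B^+\bar y}$. Then
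\begin{equation}\label{eq:always}
\eta-\eta_0=O(|t|+\eps),\qquad F=O(t^2+\eps^2),
\end{equation}
and the following statements hold.
\begin{enumerate}[(i)]
\item If the critical point is regular, then $t=O(\eps)$ and $F=O(\eps^2)$.
\item If $\bar y=0$, then $F=O(\eps^{3/2})$.
\item If $0\ne\bar y\in\ran B$ and $\chi=0$, then $t=O(\eps^{1/2})$ and $F=O(\eps^{3/2})$.
\item If $\bar y\in\ran B$ and $\chi\ne0$, then $t=O(\eps^{2/3})$, $F=O(\eps^{4/3})$ and $\norm{\eta_0}^2=2\chi t+O(t^2+\eps)$.
\end{enumerate}
\end{lemma}

The third lemma shows that varying the single parameter $\lambda$ removes the degenerate cases.

\begin{lemma}\label{lem:finite}
For all $X$ and $b$, the set $\Lambda$ has at most $(10m+1)M$ elements.
\end{lemma}

We can now state the gradient inequalities.

\begin{theorem}\label{thm:KL}
Let $\{\beta^k\}$ be any sequence, bounded or not, such that $g(\beta^k)\to\bar g\in\R$. Let $\xi^k\in\partial g(\beta^k)$ with $\eps_k:=\norm{\xi^k}\to0$, and put $s_k:=\norm{X\beta^k-b}$. Then:
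\begin{enumerate}[(a)]
\item $g(\beta^k)-\bar g=O(\eps_k^{4/3})$;
\item $g(\beta^k)-\bar g=O(\eps_k^{2})$ if $\lambda\notin\Lambda$;
\item $g(\beta^k)-\bar g=O(\eps_k^{3/2})$ if $\{\beta^k\}$ converges to a local minimizer of $g$;
\item if $s_k\to\bar s$, then $s_k-\bar s=O(\eps_k^{1/2})$ for $\lambda\notin\Lambda_0$, and $s_k-\bar s=O(\eps_k)$ for $\lambda\notin\Lambda$.
\end{enumerate}
\end{theorem}

\begin{remark}
Applying the theorem to a sequence violating the KL inequality, we see that $g$ has the KL exponent $3/4$ everywhere, $2/3$ at local minimizers, and $1/2$ everywhere if $\lambda\notin\Lambda$. The analogue of (c) for the sphere is false \cite{JiangLi,WuXia}.
\end{remark}

\section{The proximal majorization-minimization algorithm}

\subsection{The algorithm and its descent properties}

The first stage of the method in \cite{TWST} only produces a starting point. We allow any starting point, and therefore state only the second stage, without a stopping test.

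\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{{\bf Algorithm PMM} \cite{TWST}. Choose $\beta^0\in\R^n$ and parameters such that
\begin{equation}\label{eq:par}
0<\sigma_k\le\bar\sigma,\qquad0\le\tau_k\le\bar\tau\sigma_k
\end{equation}
for some constants $\bar\sigma,\bar\tau$. For $k=0,1,\ldots$, compute
\[
\beta^{k+1}=\argmin_{\beta}\Big\{\norm{X\beta-b}+\lambda p(\beta)-\ip{\nabla q(\beta^k)-\delta^k}{\beta}+\frac{\sigma_k}2\norm{\beta-\beta^k}^2+\frac{\tau_k}2\norm{X(\beta-\beta^k)}^2\Big\}.
\]
Here, with $d^k:=\beta^{k+1}-\beta^k$, the error vector satisfies $\delta^k=0$ if $d^k=0$, and otherwise
\begin{equation}\label{eq:err}
\norm{\delta^k}\le\frac{\sigma_k}4\norm{d^k}+\frac{\tau_k\norm{Xd^k}^2}{2\norm{d^k}} .
\end{equation}}}
\bigskip

In \cite{TWST} both parameters are multiplied by the same factor $\rho_k\in(0,1)$ after each step. Hence \eqref{eq:par} covers every choice allowed there. We put
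\begin{gather*}
v^k:=\nabla q(\beta^k),\qquad s_k:=\norm{X\beta^k-b},\qquad\Delta_k:=g(\beta^k)-g(\beta^{k+1}),\\
e^k:=(\sigma_kI+\tau_kX^TX)d^k+\delta^k .
\end{gather*}
By \eqref{eq:par} and \eqref{eq:err}, with $\kappa_0:=\frac54+\frac32\bar\tau\norm{X}^2$,
\begin{equation}\label{eq:angle}
\ip{e^k}{d^k}\ge\tfrac34\sigma_k\norm{d^k}^2,\qquad\norm{e^k}\le\kappa_0\sigma_k\norm{d^k}.
\end{equation}
The optimality condition of the subproblem gives $u^{k+1}\in\partial\norm{\cdot}(X\beta^{k+1}-b)$ and $w^{k+1}\in\lambda\partial p(\beta^{k+1})$ with
\begin{equation}\label{eq:opt}
X^Tu^{k+1}+w^{k+1}=v^k-e^k .
\end{equation}
For $k\ge1$ let $\xi^k:=X^Tu^k+w^k-v^k\in\partial g(\beta^k)$ and $\eps_k:=\norm{\xi^k}$.

The next lemma measures the decrease in the dual variables, which is a classical device in d.c.\ programming \cite{PhamLeThi}.

\begin{lemma}\label{lem:desc}
For $k\ge1$,
\begin{equation}\label{eq:desc}
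\Delta_k\ge\frac34\sigma_k\norm{d^k}^2+\frac1{2L}\norm{v^{k+1}-v^k}^2+\frac{s_k}2\norm{u^{k+1}-u^k}^2 .
\end{equation}
Consequently $\{g(\beta^k)\}$ converges, $\Delta_k\to0$, $\{s_k\}$ is bounded, and both $e^k$ and $\eps_{k+1}$ are $O(\sqrt{\Delta_k})$.
\end{lemma}

\begin{proof}
Since $s_{k+1}=\ip{u^{k+1}}{s_ku^k+Xd^k}$ and $\norm{u^k},\norm{u^{k+1}}\le1$,
\[
s_k-s_{k+1}=s_k\big(1-\ip{u^{k+1}}{u^k}\big)-\ip{u^{k+1}}{Xd^k}\ge\frac{s_k}2\norm{u^{k+1}-u^k}^2-\ip{X^Tu^{k+1}}{d^k}.
\]
Add to this $\lambda p(\beta^k)-\lambda p(\beta^{k+1})\ge-\ip{w^{k+1}}{d^k}$ and \eqref{eq:coco} for the pair $\beta^k,\beta^{k+1}$. By \eqref{eq:opt} the terms linear in $d^k$ sum to $\ip{e^k}{d^k}$, so \eqref{eq:angle} gives \eqref{eq:desc}. As $P$ is bounded below, $\{g(\beta^k)\}$ converges and $s_k\le g(\beta^1)-\inf P$. Finally, $\norm{e^k}^2\le\frac43\kappa_0^2\bar\sigma\Delta_k$ and $\xi^{k+1}=v^k-v^{k+1}-e^k$.
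\end{proof}

\subsection{A bound on the steps for vanishing proximal parameters}

If $\sigma_k\to0$, the right-hand side of \eqref{eq:desc} gives no uniform bound on $\norm{d^k}$. The next proposition overcomes this by using the direction of $e^k$ instead of its size.

\begin{proposition}\label{prop:step}
There are $\kappa_1,\kappa_2>0$ such that for all large $k$,
\begin{equation}\label{eq:step}
\norm{d^k}\le\kappa_1\sqrt{\Delta_k}+\kappa_2(s_{k+1}-s_k).
\end{equation}
\end{proposition}

\begin{proof}
Suppose not. Then there are indices $1\le k_1<k_2<\cdots$ such that $\norm{d^k}>i^2\sqrt{\Delta_k}+i(s_{k+1}-s_k)$ for $k=k_i$. For these indices $d^k\ne0$. Since $|s_{k+1}-s_k|\le\norm{Xd^k}$, we get
\[
\frac{\sqrt{\Delta_k}}{\norm{d^k}}\le\frac{1+i\norm X}{i^2},\qquad-\norm X\le\frac{s_{k+1}-s_k}{\norm{d^k}}<\frac1i .
\]
The sequences $\{u^k\}$ and $\{w^k\}$ are bounded. We may therefore choose an infinite set $\cK$ of these indices such that all $\beta^k$, $k\in\cK$, have one type $(W,C)$, all $\beta^{k+1}$, $k\in\cK$, have one type $(W',C')$, and along $\cK$,
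\[
\frac{\sqrt{\Delta_k}}{\norm{d^k}}\to0,\quad\frac{d^k}{\norm{d^k}}\to z,\quad\frac{s_{k+1}-s_k}{\norm{d^k}}\to-\theta\le0,\quad(u^{k+1},w^k,w^{k+1})\to(\bar u,\bar w,\bar w').
\]
As $e^k\to0$, \eqref{eq:opt} gives $v^k\to\bar v:=X^T\bar u+\bar w'$ along $\cK$. We claim that for \emph{every} $k\in\cK$,
\begin{equation}\label{eq:three}
\ip{u^{k+1}-\bar u}{Xz}\ge0,\qquad\ip{w^{k+1}-\bar w'}{z}\ge0,\qquad\ip{v^k-\bar v}{z}\le0 .
\end{equation}
Fix $k\in\cK$. In what follows $j\to\infty$ in $\cK$.

For the first inequality, write $Xd^j=(s_{j+1}-s_j)u^{j+1}+s_j(u^{j+1}-u^j)$. By \eqref{eq:desc} the last term has norm at most $\sqrt{2s_j\Delta_j}=o(\norm{d^j})$. Hence $Xz=-\theta\bar u$, which settles the case $\theta=0$. If $\theta>0$, then $|s_{j+1}-s_j|\le\norm{Xd^j}$ gives $\theta\le\norm{Xz}=\theta\norm{\bar u}$, so $\norm{\bar u}=1$. Therefore $\ip{u^{k+1}-\bar u}{Xz}=\theta(1-\ip{u^{k+1}}{\bar u})\ge0$.

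For the second inequality, the monotonicity of $\partial\norm{\cdot}$ and \eqref{eq:opt} give
\[
\ip{w^{j+1}-w^j}{d^j}\le\ip{X^T(u^{j+1}-u^j)+w^{j+1}-w^j}{d^j}=-\ip{e^j+\xi^j}{d^j}.
\]
Since $e^j,\xi^j\to0$, we obtain $\ip{\bar w'}{z}\le\ip{\bar w}{z}$. Moreover $w^{k+1}\in\lambda W'=\lambda\partial p(\beta^{j+1})$, so $\ip{w^{k+1}-w^j}{d^j}\ge0$ by monotonicity. In the limit, $\ip{w^{k+1}}{z}\ge\ip{\bar w}{z}\ge\ip{\bar w'}{z}$.

For the third inequality, apply Lemma \ref{lem:hoff} to the map $(x,\tilde x)\mapsto\nabla q(\tilde x)-\nabla q(x)$, which is affine on $\lambda C\times\lambda C'$. By \eqref{eq:desc}, there are $x^j\in\lambda C$ and $\tilde x^j\in\lambda C'$ with
\[
\nabla q(x^j)=\nabla q(\tilde x^j),\qquad\norm{x^j-\beta^j}+\norm{\tilde x^j-\beta^{j+1}}=O(\sqrt{\Delta_j}).
\]
Thus $\nabla q(x^j)\to\bar v$ and $(\tilde x^j-x^j)/\norm{d^j}\to z$. For $t\in(0,1]$ let $x_t:=x^j+t(\beta^k-x^j)$. Since $\nabla q$ is affine on $\lambda C$, we have $\nabla q(x_t)-\nabla q(\tilde x^j)=t(v^k-\nabla q(x^j))$. The monotonicity of $\nabla q$ then gives $\ip{v^k-\nabla q(x^j)}{\tilde x^j-x_t}\le0$. Let $t\downarrow0$, divide by $\norm{d^j}$ and let $j\to\infty$. This proves \eqref{eq:three}.

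By \eqref{eq:opt} and \eqref{eq:three}, $\ip{e^k}{z}\le\ip{\bar v-X^T\bar u-\bar w'}{z}=0$ for all $k\in\cK$. But \eqref{eq:angle} gives
\[
\ip{e^k}{z}\ge\sigma_k\norm{d^k}\Big(\frac34-\kappa_0\Big\|z-\frac{d^k}{\norm{d^k}}\Big\|\Big)>0
\]
for large $k\in\cK$, a contradiction.
\end{proof}

\subsection{Convergence analysis of the PMM algorithm}

We now combine Proposition \ref{prop:step} with Section \ref{sec:KL}. The finite sets $\Lambda_0\subseteq\Lambda$ of Definition \ref{def:Lambda} depend neither on the starting point nor on the proximal parameters.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as} holds. Let $X$, $b$, $\lambda>0$ and $\beta^0$ be arbitrary, and let $\{\beta^k\}$ be generated by Algorithm PMM.
\begin{enumerate}[(i)]
\item We have $\sum_k\norm{\beta^{k+1}-\beta^k}<\infty$. The limit $\beta^\infty$ is a d-stationary point of \eqref{eq:prob}, and $g(\beta^k)-g(\beta^\infty)=O(k^{-2})$.
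\item If $\lambda$ is not in the set $\Lambda$, which has at most $(10m+1)M$ elements, then $\{\beta^k\}$ and $\{g(\beta^k)\}$ converge R-linearly.
\item If $\lambda\notin\Lambda_0$, as is always the case for MCP, or if $\inf_k\sigma_k>0$, then $\norm{\beta^k-\beta^\infty}=O(k^{-1/2})$.
\item If $\beta^\infty$ is a local minimizer, then the rates in (i) and (iii) improve to $O(k^{-3})$ and $O(k^{-1})$, respectively.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma_k:=g(\beta^k)-\lim_jg(\beta^j)$. If $\Gamma_k=0$ for some $k\ge1$, then the sequence is eventually constant by \eqref{eq:desc}, and eventually $\xi^j=0$. So we assume that $\Gamma_k>0$ for all $k\ge1$. By Lemma \ref{lem:desc}, Theorem \ref{thm:KL} applies to $\{\beta^k\}$.

We begin with a standard recursion argument, as in \cite{AB}. Suppose that $\Gamma_k=O(\eps_k^\nu)$ with $\nu\in\{\frac43,\frac32,2\}$. Since $\eps_{k+1}^2=O(\Delta_k)$, there is $\kappa$ such that $\Gamma_{k+1}^{2/\nu}\le\kappa(\Gamma_k-\Gamma_{k+1})$ for large $k$. If $\nu=2$, then $\Gamma_k$, $\eps_k$ and $S_k:=\sum_{j\ge k}\sqrt{\Delta_j}$ decay geometrically. Otherwise put $\gamma:=\nu/(2-\nu)\in\{2,3\}$, so that $2/\nu=1+1/\gamma$. If $\Gamma_{k+1}\ge\Gamma_k/2$, then
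\[
\Gamma_{k+1}^{-1/\gamma}-\Gamma_k^{-1/\gamma}\ge\gamma^{-1}\Gamma_k^{-2/\nu}(\Gamma_k-\Gamma_{k+1})\ge2^{-2/\nu}/(\gamma\kappa).
\]
If $\Gamma_{k+1}<\Gamma_k/2$, the same difference is at least $(2^{1/\gamma}-1)\Gamma_1^{-1/\gamma}$. Summing over $k$, and then applying the Cauchy-Schwarz inequality on dyadic blocks, we obtain
\begin{equation}\label{eq:rates}
\Gamma_k=O(k^{-\gamma}),\qquad S_k\le\sum_{i\ge0}\big(2^ik\,\Gamma_{2^ik}\big)^{1/2}=O(k^{(1-\gamma)/2}).
\end{equation}

(i) By Theorem \ref{thm:KL}(a), \eqref{eq:rates} holds with $\gamma=2$. Since $\{s_k\}$ is bounded, summing \eqref{eq:step} shows that $\sum_k\norm{d^k}<\infty$. The limit is d-stationary because $\xi^k\to0$ and $\partial g$ has a closed graph. With $s_\infty:=\lim_k s_k$, we also get for large $k$
\begin{equation}\label{eq:tail}
\norm{\beta^k-\beta^\infty}\le\ell_k:=\sum_{j\ge k}\norm{d^j}\le\kappa_1S_k+\kappa_2(s_\infty-s_k).
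\end{equation}

(ii) By Theorem \ref{thm:KL}(b) and (d), we may take $\nu=2$, and $s_\infty-s_k=O(\eps_k)$. Hence the right-hand side of \eqref{eq:tail} decays geometrically. The bound on the size of $\Lambda$ is Lemma \ref{lem:finite}.

(iii) and (iv). Take $\gamma=2$ in general. If $\beta^\infty$ is a local minimizer, take $\gamma=3$, as Theorem \ref{thm:KL}(c) permits. If $\inf_k\sigma_k>0$, then $\ell_k=O(S_k)$ by \eqref{eq:desc}, and \eqref{eq:rates} gives the result. If $\lambda\notin\Lambda_0$, choose $j\in\{k,\ldots,2k-1\}$ with $\Delta_j\le\Gamma_k/k$. Then $\eps_{j+1}=O(k^{-(\gamma+1)/2})$, and \eqref{eq:tail} and Theorem \ref{thm:KL}(d) yield
\[
\ell_{2k+1}\le\ell_{2k}\le\ell_{j+1}=O\big(k^{(1-\gamma)/2}+k^{-(\gamma+1)/4}\big).
\]
This is $O(k^{-1/2})$ for $\gamma=2$ and $O(k^{-1})$ for $\gamma=3$.
\end{proof}

\section{Examples on the sharpness of the rates}

In this section we show that none of the four powers of $k$ in Theorem \ref{thm:main} can be improved, and that the exceptions in (ii) and (iii) are needed. The first two examples use an elementary fact. If $x_k>0$ and $x_k-x_{k+1}\asymp x_{k+1}^{j+1}$ with $j\ge1$, then $x_k\to0$ and $x_{k+1}^{-j}-x_k^{-j}\asymp1$, so that $x_k\asymp k^{-1/j}$.

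\subsection{The rates at a local minimizer with MCP regularization}

Let $a_m=25/8$, $\lambda=3/10$, $X=(1,0)^T$ and $b=(3/5,4/5)^T$. Near zero,
\[
g(\beta)=\sqrt{1-\tfrac65\beta+\beta^2}+\tfrac35|\beta|-\tfrac8{25}\beta^2=1+\tfrac35(|\beta|-\beta)+\tfrac{24}{125}\beta^3+O(\beta^4),
\]
so $0$ is a strict local minimizer. Take $\delta^k=0$, any parameters satisfying \eqref{eq:par}, and a small $\beta^0>0$. For small positive iterates, \eqref{eq:opt} reads
\[
\big(\tfrac{16}{25}+\sigma_k+\tau_k\big)(\beta^k-\beta^{k+1})=g'(\beta^{k+1}).
\]
This equation has a root in $(0,\beta^k)$, which is the next iterate since the subproblem is strongly convex. Hence $\beta^k\asymp k^{-1}$ and $g(\beta^k)-g(0)\asymp k^{-3}$.

\subsection{The general rates with MCP regularization}

Let $a_m=4$, $\lambda=1$, $X={\rm diag}(1/2,1)$ and $b=(2,5/2)^T$. For $\beta=(4-x,2+z)$ with $x\ge0$ and $(x,z)$ small, $g(\beta)$ equals
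\begin{align*}
G(x,z)&:=7+\tfrac12\sqrt{x^2+(1-2z)^2}+z-\tfrac14(x^2+z^2)\\
&\phantom{:}=\tfrac{15}2-\tfrac14z^2+\tfrac12x^2z-\tfrac1{16}x^4+O(x^2z^2+x^4|z|+x^6).
\end{align*}
By the implicit function theorem, $\partial_zG=0$ on an analytic curve $z=\phi(x)=x^2+O(x^4)$. On this curve $G=\frac{15}2+\frac3{16}x^4+O(x^6)$ and $\partial_xG=\frac34x^3+O(x^5)$.

Take any parameters satisfying \eqref{eq:par} with $\inf_k\sigma_k>0$, and a small $x_0>0$. Choose $x_{k+1}\in(0,x_k)$ such that
\[
\big(\tfrac12+\sigma_k+\tfrac14\tau_k\big)(x_k-x_{k+1})=\partial_xG(x_{k+1},\phi(x_{k+1})),
\]
and put $\beta^k:=(4-x_k,2+\phi(x_k))$. Then \eqref{eq:opt} holds with $\delta^k=\big(0,(\frac12+\sigma_k+\tau_k)(\phi(x_k)-\phi(x_{k+1}))\big)$. Since $\norm{\delta^k}\le3x_k(\frac12+\sigma_k+\tau_k)\norm{d^k}$, condition \eqref{eq:err} holds for all $k$ if $x_0$ is small enough. Thus $\{\beta^k\}$ is a PMM sequence with $\norm{\beta^k-\beta^\infty}\asymp k^{-1/2}$ and $g(\beta^k)-g(\beta^\infty)\asymp k^{-2}$.

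\subsection{Arbitrarily slow convergence with SCAD regularization}

Let $a_s=3$, $\lambda=1$, $X=I_2$ and $b=(3,1)^T$.

\begin{proposition}
Let $\{\omega_k\}$ decrease strictly to zero, with $\omega_0\le1/8$. There is a PMM sequence for these data with $\delta^k=0$, $\tau_k=\sigma_k$ and $\sigma_{k+1}\le\frac58\sigma_k$, such that $\norm{\beta^k-\beta^\infty}\ge\omega_k$ for all $k$. At its limit the residual is nonzero and $g$ has the KL exponent $1/2$.
\end{proposition}

\begin{proof}
Write $\beta=(3-x,1-t)$ with $|x|<2$ and $0<t<1$. Then $g=3+\sqrt{x^2+t^2}-t-\frac14\max\{x,0\}^2$. For positive $x_k,x_{k+1}$ and $\mu_k:=\sigma_k+\tau_k$, condition \eqref{eq:opt} with $\delta^k=0$ becomes
\begin{equation}\label{eq:ex}
\frac{x_{k+1}}{s_{k+1}}-\frac{x_k}2-\mu_k(x_k-x_{k+1})=0,\qquad1-\frac{t_{k+1}}{s_{k+1}}=\mu_k(t_{k+1}-t_k),
\end{equation}
where $s_k=(x_k^2+t_k^2)^{1/2}$. Put $\alpha_k:=\sum_{j\le k}2^{j-k}(\omega_j-\omega_{j+1})$. Then $\alpha_{k+1}\ge\alpha_k/2$, $\sum_{j\ge k}\alpha_j\ge\omega_k$ and $\sum_j\alpha_j=2\omega_0\le1/4$. Let $t_0:=1/4$, $t_{k+1}:=t_k+\alpha_k\le1/2$ and $x_0:=\sqrt{\alpha_0}/4$.

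Suppose that $0<x_k\le1/8$ and $x_k^2\le\alpha_k/4$, as is true for $k=0$. The second equation in \eqref{eq:ex} defines
\[
\mu_k=\frac{x_{k+1}^2}{s_{k+1}(s_{k+1}+t_{k+1})\alpha_k}\le\frac{8x_{k+1}^2}{\alpha_k}
\]
as a continuous function of $x_{k+1}$. The left-hand side of the first equation is negative at $x_{k+1}=0$. At $x_{k+1}=x_k/2$ it equals $\frac{x_k}2(s_{k+1}^{-1}-1-\mu_k)$, which is positive since there $s_{k+1}<2/3$ and $\mu_k\le1/2$. Hence there is a root $x_{k+1}\in(0,x_k/2)$, and the induction continues. Moreover,
\[
\frac{\mu_{k+1}}{\mu_k}\le\frac{x_{k+2}^2}{x_{k+1}^2}\cdot\frac{\alpha_k}{\alpha_{k+1}}\cdot\frac{s_{k+1}^2}{t_{k+1}^2}\le\frac14\cdot2\cdot\frac54=\frac58 .
\]
Set $\sigma_k=\tau_k=\mu_k/2$. The points $(x_k,t_k)$ converge to $(0,t_\infty)$ with $t_\infty\in(\frac14,\frac12]$ and $t_\infty-t_k\ge\omega_k$. Near this limit $0\le g-3\le2x^2$ and $|\partial_xg|\ge|x|$, which gives the KL exponent $1/2$.
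\end{proof}

Thus, with vanishing proximal parameters, boundedness and the KL exponent $1/2$ do not by themselves imply any rate for the iterates. In particular, the argument for the rates in \cite{TWST} does need a lower bound on $\sigma_k$, and Theorem \ref{thm:main}(ii) is not a consequence of the KL exponent alone.

\section{Conclusion}

For square-root regression with SCAD, MCP and the other regularizers satisfying Assumption \ref{as}, we proved that the inexact PMM algorithm converges for all data, with no lower bound on the proximal parameters. The convergence is linear outside a finite set of regularization parameters, and we determined the worst-case rates on that set. The rates are asymptotic, and we have not estimated their constants. Proposition \ref{prop:step} uses the polyhedrality of $p$, and its extension to group regularizers remains open.

\section{Appendix}

Here we prove the three lemmas of Section \ref{sec:KL}, and then Theorem \ref{thm:KL}.

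\begin{proof}[\bf Proof of Lemma \ref{lem:red}]
We omit the index $k$. The map $T:=\Pi_{\ker H}Y^T$ has kernel $\cN$. By \eqref{eq:proj}, $Tu+\lambda\Pi_{\ker H}c=O(\eps)$. Since $\ran T$ is closed, it contains $\Pi_{\ker H}c$, so the cell is active. Write $u=\lambda\hat u+y+a$ with $a\in\cN^\perp$. Then $Ta=O(\eps)$, and so $a=O(\eps)$.

Put $f:=\lambda\hat c+Y^Ty\in\ran H$. By \eqref{eq:proj}, $H\beta=f+O(\eps)$. Since $\Pi_\cN Y$ vanishes on $\ker H$, projecting $su=Y\beta-b$ onto $\cN$ gives
\[
sy=\Pi_\cN YH^+H\beta+h_0=Ky+h_0+\lambda h_1+O(\eps).
\]
Thus $\nabla_y\Phi(y,s)=O(\eps)$. As $s>0$, we have $\norm u=1$, and therefore
\begin{equation}\label{eq:sphere}
2\partial_s\Phi(y,s)=1-\lambda^2\norm{\hat u}^2-\norm y^2=2\lambda\ip{\hat u}{a}+\norm a^2=O(\eps).
\end{equation}
Finally, $g(\beta)=\ip{u}{Y\beta-b}+Q(\beta)$ can be written as
\[
g(\beta)=s\ip{a}{u}+\lambda^2c_0-\ip{\lambda\hat u+y}{b}+\Big[\ip{f}{\beta}-\tfrac12\ip{\beta}{H\beta}\Big].
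\]
By \eqref{eq:sphere}, the first term is $\frac s2(1-\lambda^2\norm{\hat u}^2-\norm y^2)+O(\eps^2)$. The bracket equals
\[
\tfrac12\ip{f}{H^+f}-\tfrac12\ip{H\beta-f}{H^+(H\beta-f)}=\tfrac{\lambda^2}2\ip{\hat c}{H^+\hat c}+\lambda\ip{h_1}{y}+\tfrac12\ip{y}{Ky}+O(\eps^2).
\]
Since $-\ip yb=\ip{h_0}y$, the formula for $g(\beta)$ follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:cubic}]
By \eqref{eq:crit}, $F=\frac12\ip{\eta}{B\eta}+t\omega$, and the hypothesis says that
\[
\zeta:=(B+tI)\eta+t\bar y=O(\eps),\qquad\omega:=\ip{\bar y}{\eta}+\tfrac12\norm\eta^2=O(\eps).
\]
Let the subscripts $0$ and $1$ denote the components in $\ker B$ and $\ran B$. For small $t$, the operator $B+tI$ has a uniformly bounded inverse on $\ran B$. Hence
\begin{equation}\label{eq:comp}
t(\bar y_0+\eta_0)=O(\eps),\qquad\eta_1=-t(B+tI)^{-1}\bar y_1+O(\eps).
\end{equation}
This gives \eqref{eq:always}. If $\bar y\notin\ran B$, then $\bar y_0\ne0$, and \eqref{eq:comp} gives $t=O(\eps)$. If $\bar y=0$, then $\norm\eta^2=2\omega$ and $F=\frac12\ip\zeta\eta=O(\eps^{3/2})$, which is (ii).

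Now let $0\ne\bar y\in\ran B$. Then $\bar y+\eta_1=(I+tB^+)^{-1}\bar y+O(\eps)$. Substituting this into $2\omega=\norm{\bar y+\eta_1}^2+\norm{\eta_0}^2-\norm{\bar y}^2$ and expanding in $t$, we get
\begin{equation}\label{eq:sec}
\norm{\eta_0}^2-2\chi t+3\norm{B^+\bar y}^2t^2=O(\eps+|t|^3).
\end{equation}
If $\chi=0$, then $t$ and $\eta_0$ are $O(\eps^{1/2})$, because $B^+\bar y\ne0$. So is $\eta$, by \eqref{eq:always}. The identity $F=\frac12\ip\zeta\eta+\frac12t\omega-\frac14t\norm\eta^2$ now proves (iii).

If $\chi\ne0$, then \eqref{eq:sec} gives the last formula in (iv) and $t=O(\norm{\eta_0}^2+\eps)$. When $B$ is invertible, $\eta_0=0$ and so $t=O(\eps)$. Together with \eqref{eq:always}, this completes (i). In general, multiplying by $t^2$ and using $t\eta_0=O(\eps)$ gives $|t|^3=O(\eps^2+\eps t^2)$. Hence $t=O(\eps^{2/3})$, and (iv) follows from \eqref{eq:always}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:finite}]
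Each cell contributes at most one element to $\Lambda_0$. Fix an active, nonflat cell. We show that it contributes at most $10m$ further elements to $\Lambda$. If $\cN=\{0\}$, then \eqref{eq:crit} forces $\lambda\in\Lambda_0$, so we assume that $\cN\ne\{0\}$. A critical point that is not regular has $\bar y\in\ran B$, and thus
\begin{equation}\label{eq:bad}
h_0+\lambda h_1\in\ran B,\qquad\lambda^2\norm{\hat u}^2+\norm{B^+(h_0+\lambda h_1)}^2=1 .
\end{equation}

First let $\bar s$ be one of the at most $m$ eigenvalues of $K$. If $(\hat u,B^+h_1)\ne0$, the equation in \eqref{eq:bad} has at most two solutions $\lambda$. Otherwise $0\ne h_1\in\ker B$, because the cell is not flat, and the inclusion in \eqref{eq:bad} has at most one solution. This accounts for at most $2m$ values.

For $s$ outside the spectrum of $K$, consider the secular function, familiar from trust region methods,
\[
\psi(s,\lambda):=\lambda^2\norm{\hat u}^2+\norm{(sI-K)^{-1}(h_0+\lambda h_1)}^2-1=A_2(s)\lambda^2+2A_1(s)\lambda+A_0(s).
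\]
At a critical point that is not regular and has $B$ invertible, $\psi=0$ and $\partial_s\psi=-2\ip{\bar y}{B^{-1}\bar y}=0$. The $A_i$ are rational functions. We have $A_2(s)>0$ because the cell is not flat, and $A_0(s)\to-1$ as $s\to\infty$. So the discriminant $A_1^2-A_0A_2$ is not identically zero. It follows that the polynomial $\Psi:=\det(sI-K)^2\psi$ has no repeated factor involving $\lambda$. Its degree is at most $2m$ in $s$ and is $2$ in $\lambda$.

Write $\Psi=\Psi_1(s)\Psi_2(\lambda)\Psi_3(s,\lambda)$ in $\R[s,\lambda]$, where every irreducible factor of $\Psi_3$ involves both variables. The factor $\Psi_1$ divides $\det(sI-K)^2A_2(s)$, so $\Psi_1(\bar s)\ne0$. Hence either $\Psi_2(\lambda)=0$, which allows at most two values, or $\Psi_3=\partial_s\Psi_3=0$ at $(\bar s,\lambda)$. In the latter case $\lambda$ is a root of the resultant of $\Psi_3$ and $\partial_s\Psi_3$ with respect to $s$. These two polynomials are coprime, since $\Psi_3$ is squarefree and all its irreducible factors involve $s$. The resultant is therefore a nonzero polynomial. It is a determinant of order at most $4m-1$ whose entries have degree at most two, so it has at most $8m-2$ roots. The total is at most $2m+2+(8m-2)=10m$.
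\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:KL}]
An estimate $a_k=O(b_k)$ holds if every subsequence has a further subsequence along which it holds. So we may pass to subsequences freely. Since $P$ is bounded below, $\{s_k\}$ is bounded. Let $u^k$ be as in \eqref{eq:subg}. We may assume that the points $\beta^k$ have a common type, that $(u^k,s_k)\to(\bar u,\bar s)$, and that the $s_k$ are all zero or all positive. If they are positive, the cell is active by Lemma \ref{lem:red}.

We use the following fact. If the gradient of a quadratic function on an affine space is $O(\eps_k)$ along a sequence, then its values along the sequence equal a constant plus $O(\eps_k^2)$. Indeed, the range of the gradient is closed, so a critical point exists, and one completes the square.

\medskip
\emph{Case 1: $s_k=0$ for all $k$.} The points $\beta^k$ lie in the affine space $\{\beta\in\cE\mid Y\beta=b\}$, and $g(\beta^k)=Q(\beta^k)$. By \eqref{eq:proj}, the gradient at $\beta^k$ of the restriction of $Q$ to this space is $\Pi_{\ker Y}\xi^k$. Hence $g(\beta^k)-\bar g=O(\eps_k^2)$. Since $s_k=\bar s$, all the assertions hold.

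\medskip
\emph{Case 2: $s_k>0$ and the cell is flat.} Then $c\in\ran H$ and $YH^+c\in Y(\ker H)$. So there is $z\in\cE$ with $Hz=c$ and $Yz=0$. Consider the affine function
\[
\mathcal A(\beta):=\ip{\lambda c-H\beta}{\lambda z}=\ip{H(\lambda z-\beta)}{\lambda z-\beta}+\ip{\lambda c-H\beta}{\beta}.
\]
On $\lambda D$ both terms on the right are nonnegative, the second by \eqref{eq:radial}. Thus every zero of $\mathcal A$ in $\lambda D$ satisfies $H\beta=\lambda c$. By \eqref{eq:proj}, $\mathcal A(\beta^k)=\lambda\ip{\xi^k}{z}=O(\eps_k)$. Lemma \ref{lem:hoff} shows that $\beta^k$ is within $O(\eps_k)$ of such a zero, and so $\nabla Q(\beta^k)=\lambda c-H\beta^k=O(\eps_k)$. Therefore $Q(\beta^k)$ is a constant plus $O(\eps_k^2)$, and $Y^Tu^k=O(\eps_k)$ by \eqref{eq:proj}.

Let $\Pi$ be the projection onto $\ker Y^T$. Then $\norm{\Pi u^k}^2=1-O(\eps_k^2)$ and $s_k\Pi u^k=-\Pi b$. Hence $s_k=\norm{\Pi b}+O(\eps_k^2)$, and all the assertions hold.

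\medskip
\emph{Case 3: $s_k>0$ and the cell is not flat.} By Lemma \ref{lem:red}, $(y^k,s_k)$ converges to a critical point $(\bar y,\bar s)$ of $\Phi$, and $\bar u=\lambda\hat u+\bar y$. Apply Lemma \ref{lem:cubic} with $\eta=y^k-\bar y$ and $t=s_k-\bar s$, and note that $g(\beta^k)-\bar g=-F+O(\eps_k^2)$. The four cases of that lemma are exhaustive, which proves (a). If $\lambda\notin\Lambda$, the critical point is regular. If $\lambda\notin\Lambda_0$, then $\bar y\ne0$ by \eqref{eq:crit}. This proves (b) and (d).

It remains to prove (c) in case (iv) of Lemma \ref{lem:cubic}. Let $\beta^k\to\bar\beta$, a local minimizer. By \eqref{eq:always} it suffices to show that $t=O(\eps)$. If this fails, then along a subsequence $t\ne0$ and $\eps=o(|t|)$, so that $\norm{\eta_0}^2/t\to2\chi\ne0$. If $\bar s=0$, then $t=s_k>0$, while $B=-K\preceq0$ gives $\chi<0$. This is impossible, and hence $\bar s>0$.

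Since $\norm{\eta_0}\asymp|t|^{1/2}$, the quantities $t$, $\eps$ and $\eta-\eta_0$ are $o(\norm{\eta_0})$. Along a further subsequence, $(u^k-\bar u)/\norm{\eta_0}$ thus converges to a unit vector $\bar\eta\in\ker B\subseteq\cN$. This vector is orthogonal to $\hat u$ and $\bar y$, hence to $\bar u$. Put $z^k:=(\beta^k-\bar\beta)/\norm{\eta_0}$. From $Y\beta^k-b=s_ku^k$ and \eqref{eq:proj} we obtain
\[
Y\bar\beta-b=\bar s\bar u,\qquad\nabla Q(\bar\beta)=-Y^T\bar u,\qquad Yz^k\to\bar s\bar\eta,\qquad Hz^k\to Y^T\bar\eta .
\]
The vectors $z^k$ belong to the cone of feasible directions of $\lambda D$ at $\bar\beta$. This cone is polyhedral, so its image under $z\mapsto(Yz,Hz)$ is closed. Hence it contains a vector $z$ with $Yz=\bar s\bar\eta$ and $Hz=Y^T\bar\eta$. Then $\ip{\nabla Q(\bar\beta)}{z}=0$ and $\ip{z}{Hz}=\bar s$. For all small $\theta>0$ we conclude that
\[
g(\bar\beta+\theta z)-g(\bar\beta)=\bar s\Big(\sqrt{1+\theta^2}-1-\frac{\theta^2}2\Big)<0 .
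\]
This contradicts the local minimality of $\bar\beta$ and proves (c).
\end{proof}

\end{document}
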